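# A Doubly Logarithmic Approximation Threshold for t-Closeness with Slack over Multiple Numerical Sensitive Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sanitizing a table for t-closeness with minimum information loss is NP-hard, and existing methods for multiple sensitive attributes do not bound how far their output is from the optimum. We study this problem for $d$ numerical sensitive attributes, each with its own privacy budget, and an arbitrary metric on the quasi identifiers. The output may exceed each budget by an additive slack $\eta$. When loss is the largest radius of an equivalence class, we give a deterministic polynomial-time method with approximation ratio $O(\eta^{-1}\log\log 4d)$. Unless P = NP, this worst-case ratio is optimal up to an absolute constant, for every $d\ge1$ and every sufficiently small $\eta$. When loss is the sum, or the root of the sum of squares, of the distances from rows to their class centers, we show that the optimal ratio is $\Theta(\log\log 4d)$ for each fixed small $\eta$. For these two measures the exact dependence on $\eta$ remains open.

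**Keywords.** Data Privacy, t-Closeness, Information Loss, Approximation Algorithms, Hardness of Approximation

## 1 Introduction

An organization that releases a table about individuals has to protect their sensitive values and keep the table useful. The usual approach partitions the rows into *equivalence classes* and replaces the quasi identifiers within each class, such as age and place of residence, by one common value. The t-closeness principle of Li et al. [20] says which classes are safe. In each class, every sensitive attribute must be distributed almost as it is in the whole table, within a budget measured by the earth mover's distance.

Safety alone is easy to achieve, since the whole table is a safe class. What the data owner needs is a safe partition whose classes contain rows with similar quasi identifiers. Each additional sensitive attribute puts a further constraint on every class, and a laboratory record may contain dozens of them.

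This raises a basic question. How close to the minimum information loss can an efficient method come, and how does the answer depend on the number of sensitive attributes?

### 1.1 Related Work

Cao et al. [13] and Soria-Comas et al. [25] construct t-close partitions for one sensitive attribute, and Wang et al. [26] give heuristics for several. Rebollo-Monedero et al. [24] optimize randomized releases under an averaged variant of the principle.

Our starting point is the work of Bagai, Weber and Thammanna Gowda [5], who give each numerical attribute its own budget. Their method fragments the joint domain of the attributes and draws rows proportionally from the fragments. Its output is always t-close, but its loss has no guarantee. The number of classes is the greatest common divisor of the fragment populations, so a table with a prime number of rows yields a single class as soon as two fragments are populated. Its running time bound is also exponential in the number of attributes.

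Liang and Yuan [21] proved that optimal t-closeness by suppression is NP-hard, and noted that the known algorithms lack worst-case guarantees. Such guarantees do exist for k-anonymity [1] and l-diversity [27].

The closest approximation results concern fair clustering. Bercea et al. [9] and Bera et al. [8] obtain constant ratios when each cluster may violate its constraints by a number of points. In [8] that number grows linearly with the number of groups to which a point belongs. Such a bound says nothing about a small class, which is where disclosure is most likely. Esmaeili et al. [16] bound the violation as a proportion, but in terms of the size of the smallest cluster. We make no assumption on class sizes.

### 1.2 Our Contribution and Paper Organization

Let $t=(t_1,\dots,t_d)$ be the budgets. We measure loss by the $\ell_p$ norm of the distances from rows to the centers of their classes. We seek a $(t+\eta)$-close partition whose loss is at most $\alpha$ times that of the best $t$-close partition. Equivalently, an owner whose budgets are all at least $\eta$ can meet them exactly, and compete with the optimum for the budgets $t-\eta$.

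We prove the following bounds on $\alpha$. Logarithms are to base 2, and all implied constants are absolute.

| Loss | Achieved in polynomial time | Necessary unless P = NP, for small $\eta$ |
|---|---|---|
| $p=\infty$ | $O(\eta^{-1}\log\log4d)$ | $\Omega(\eta^{-1}\log\log4d)$, for all $d\ge1$ |
| $p=1,2,\dots$ | $O(p\,\eta^{-1-3/p}\log\log4d)$ | $\Omega(\eta^{-1+1/p}\log\log4d)$, for $d$ above a constant |

The upper bounds hold for all budgets and metrics, and do not depend on the number of rows or on the domain sizes. The lower bounds use shortest-path metrics and suitably chosen budgets. For the total cost of interval generalization or cell suppression, we deduce the ratio $O(\eta^{-6}\log 2d\,\log\log4d)$, which we do not claim to be optimal.

Our method uses region growing [4, 17], rounding along forests [10, 18], and deterministic discrepancy minimization [6, 19]. The plan of first finding sets with small boundary and then matching the leftover points to them comes from the theory of tilings [14]. The lower bounds use ideas from the hardness of lattice problems [2], linearity testing [7, 11], and degree reduction by expanders [22].

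Section 2 sets up the framework. Section 3 develops the method, and Section 4 proves the lower bounds. Section 5 concludes.

## 2 Mathematical Preliminaries

### 2.1 Closeness and Information Loss

Let $T$ be a set of $N$ rows, and let $\rho(u,v)$ be the distance between the quasi identifiers of rows $u$ and $v$. We assume that $\rho$ is a metric, except that distinct rows may be at distance zero.

As in [5], the values in the given domain of attribute $i$ are identified with their ranks $1,\dots,m_i$, where $m_i\ge2$. Let $X_i(u)$ be the value in row $u$, and let $F_i(s)$ be the fraction of rows with $X_i\le s$. For $y\in\mathbb R^T$, put $|y|=\sum_u y(u)$ and

$$a_{i,s}(u)=\mathbf 1[X_i(u)\le s]-F_i(s),\qquad \Delta_i(y)=\frac1{m_i-1}\sum_{s=1}^{m_i-1}|\langle a_{i,s},y\rangle| .$$

Each $\Delta_i$ is a seminorm, and $\Delta_i(y)\le\|y\|_1$. For a class $E$, the quantity $\Delta_i(\mathbf 1_E)/|E|$ is the earth mover's distance between the distributions of attribute $i$ in $E$ and in $T$.

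**Definition 1** (t-Closeness)**.** A nonnegative vector $y$ is *$t$-close* if $\Delta_i(y)\le t_i|y|$ for all $i$. A set of rows is $t$-close if its indicator is, and a partition is $t$-close if all its parts are. We write $t+\eta$ for $(t_1+\eta,\dots,t_d+\eta)$.

Nonnegative combinations of $t$-close vectors are $t$-close. We may assume that the given budgets are at most 1.

**Definition 2** (Information Loss)**.** Fix $p\in\{1,2,\dots\}\cup\{\infty\}$. Each part of a partition $\mathcal P$ carries a *center* in $T$, and $c(u)$ denotes the center of the part containing $u$. Then $\operatorname{loss}(\mathcal P)$ is the $\ell_p$ norm of the vector $(\rho(u,c(u)))_{u\in T}$. The least loss of a $t$-close partition is denoted $\mathrm{OPT}_p(t)$.

Replacing a center by the nearest member of its class at most doubles each distance. Up to a factor of 2, it therefore does not matter whether centers must belong to their classes or may be outside points, such as centroids. In particular, $p=\infty$ measures the diameter of the widest class, and $p=2$ measures the root of the sum of squared errors used in microaggregation.

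For nonnegative weights $f$ on pairs of rows, let

$$\|f\|_\rho=\Big(\sum_{u,v}f(u,v)\rho(u,v)^p\Big)^{1/p}.$$

For $p=\infty$, this is the largest distance with positive weight. We use the same notation for weights on pairs of parts, where the distance between two parts is that between their centers.

### 2.2 The Mixing Matrix

We first allow rows to be split among classes.

**Proposition 3.** *One can find in polynomial time a nonnegative symmetric $T\times T$ matrix $K$, with all row sums equal to 1, such that $\|K\|_\rho\le2\,\mathrm{OPT}_p(t)$ and $K\mathbf 1_S$ is $t$-close for every $S\subseteq T$.*

*Proof.* Seek $t$-close vectors $x_w$, one for each $w\in T$, with $\sum_wx_w=\mathbf 1_T$, minimizing $\sum_{u,w}x_w(u)\rho(u,w)^p$. This is a linear program, and every $t$-close partition gives a feasible solution. For $p=\infty$, find instead the least $r$ for which a solution exists with $x_w(u)=0$ whenever $\rho(u,w)>r$. Put

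$$K(u,v)=\sum_{w:\,x_w\ne0}\frac{x_w(u)x_w(v)}{|x_w|}.$$

This matrix is symmetric and has row sums 1, and $K\mathbf 1_S$ is a nonnegative combination of the $x_w$. The bound on $\|K\|_\rho$ follows from $\rho(u,v)\le\rho(u,w)+\rho(w,v)$ and Minkowski's inequality. □

We fix this matrix and write

$$\Lambda=\|K\|_\rho,\qquad K(S,S')=\sum_{u\in S,\,v\in S'}K(u,v),\qquad \partial S=K(S,T\setminus S).$$

We call $\partial S$ the *boundary* of $S$. Since $\|\mathbf 1_S-K\mathbf 1_S\|_1=2\,\partial S$, a set with small boundary is almost $t$-close:

$$\Delta_i(\mathbf 1_S)\le t_i|S|+2\,\partial S. \tag{1}$$

Also, by Minkowski's inequality, the weights $f(S,S')=K(S,S')$ between the parts of any partition $\mathcal P$ satisfy

$$\|f\|_\rho\le\Lambda+2\operatorname{loss}(\mathcal P). \tag{2}$$

### 2.3 Rounding Fractional Classes

Let $\ell=\lceil\log 2d\rceil$. The next lemma lets us replace the linear error in (1) by a square root. The error in each class depends on that class only.

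**Lemma 4.** *Let $y_1,\dots,y_n$ be nonnegative vectors with sum $\mathbf 1_U$, where $U\subseteq T$, and with centers $c_1,\dots,c_n$. Suppose $y_j$ is within $\ell_1$ distance $b_j$ of a 0/1 vector. In polynomial time, $U$ can be partitioned into sets $E_j\subseteq\operatorname{supp}y_j$ such that, for all $i$ and $j$,*

$$\big||E_j|-|y_j|\big|\le24,\qquad \Delta_i(\mathbf 1_{E_j}-y_j)\le\min\{2b_j,\,9\sqrt{\ell b_j}\}+24 .$$

*For finite $p$, the rounding does not increase the cost $\sum_{u,j}y_j(u)\rho(u,c_j)^p$.*

*Proof.* We move $x=(x_1,\dots,x_n)$ in steps, starting from $x_j=y_j$. An entry is *live* if it lies strictly between 0 and 1, and only live entries move. A class is *guarded* while it has more than 24 live entries.

For a guarded class $j$, let $z_j$ be a 0/1 vector nearest to $y_j$, let $\lambda_j=\min\{1,\sqrt{\ell/b_j}\}$, and define

$$\Psi_j(x_j)=\ln\sum_{i,s,\pm}\frac{e^{\pm\lambda_j\langle a_{i,s},\,x_j-y_j\rangle}}{m_i-1}+8\lambda_j^2\sum_ux_j(u)(1-x_j(u)).$$

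Initially $\Psi_j\le\ell+8\lambda_j^2b_j$. By convexity of the exponential, we always have $\lambda_j\Delta_i(x_j-y_j)\le\Psi_j$.

After normalization, the terms under the logarithm define a probability distribution on the vectors $a=\pm a_{i,s}$. Let $H_j$ be the expectation of $aa^{\mathsf T}$, restricted to the $k$ live entries of the class. As $e^\xi\le1+\xi+\xi^2$ for $|\xi|\le1$, a step $v_j$ with $\|v_j\|_1\le1$ satisfies

$$\Psi_j(x_j+v_j)-\Psi_j(x_j)\le\langle\nabla\Psi_j,v_j\rangle+\lambda_j^2\big(v_j^{\mathsf T}H_jv_j-8\|v_j\|_2^2\big).$$

The matrix $H_j$ is positive semidefinite with trace at most $k$, so at most $k/8$ of its eigenvalues exceed 8. We require $v_j$ to be orthogonal to the corresponding eigenvectors and to $\nabla\Psi_j$. We also require it to preserve $|x_j|$ and $\|x_j-z_j\|_1$, both of which are affine on the unit cube. These are at most $k/8+3<k/4$ linear conditions, and under them $\Psi_j$ does not increase.

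A row with a live entry has at least two. Preserving $\sum_jx_j=\mathbf 1_U$ thus takes at most half as many conditions as there are live entries. Hence, while some class is guarded, there is a nonzero direction $v$ that satisfies all the conditions and is also orthogonal to $x$.

Choose the sign of $v$ so that the cost does not increase. Move until the step has $\ell_1$ norm 1 or an entry ceases to be live. A full step increases $\|x\|_2^2$ by at least $1/(nN)$, and $\|x\|_2^2\le N$. There are therefore $O(nN^2)$ steps.

When class $j$ ceases to be guarded, we have $\|x_j-y_j\|_1\le2b_j$. If $b_j\ge\ell$, we also have $\Delta_i(x_j-y_j)\le\ell/\lambda_j+8\lambda_jb_j=9\sqrt{\ell b_j}$. If $b_j<\ell$, then $2b_j$ is the smaller bound anyway. From then on, at most 24 entries of the class change, and the same is true of a class that was never guarded. Once no class is guarded, assign each remaining row to the nearest center at which its entry is positive. □

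## 3 Our Method

Let $0<\eta\le1$, and put $\delta=\eta/C$ for a sufficiently large absolute constant $C$. The two bounds in Lemma 4 suggest that a class of $V$ rows can tolerate a boundary of order

$$g(V)=\delta V+\frac{\delta^2V^2}{\ell}.$$

The ratio $g(V)/V$ is increasing, so $g$ is superadditive. Also, $g(V/2)\ge g(V)/4$.

Our main task is to find a partition of low loss in which *every* part $S$ has $\partial S=O(g(|S|))$. Region growing achieves this only on average. We therefore go on to find parts with small boundary, called anchors, and merge the other parts with them.

### 3.1 Growing Regions

Let $K_r$ be the restriction of $K$ to pairs at distance at most $r$.

**Lemma 5.** *There is a number $h\ge1$, with $h=O(\delta^{-1}\log2\ell)$, for which the following holds. Given $r\ge0$ and a nonempty seed $Q_0\subseteq U\subseteq T$, one can find a region $Q$ with $Q_0\subseteq Q\subseteq U$, all of whose rows are within $hr$ of $Q_0$, such that $K_r(Q,U\setminus Q)\le g(|Q|)/4$.*

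*Proof.* Start with $Q=Q_0$. While the inequality fails, add all rows of $U$ within distance $r$ of $Q$. Since $K$ has row sums 1, a step adds at least $\max\{1,g(|Q|)/4\}$ rows, and no step occurs once $g(|Q|)/4\ge|Q|$. The number of steps taken with $V\le|Q|<2V$ is therefore at most

$$2\min\Big\{V,\ \frac4\delta,\ \frac{4\ell}{\delta^2V}\Big\}.$$

Sum this over the powers of two $V$. The ranges $V\le1/\delta$ and $V>\ell/\delta$ each contribute $O(1/\delta)$. The range between them contributes $O(\delta^{-1}\log2\ell)$. □

Suppose regions are grown one after another in a set $U$, each within what the earlier ones have left. Charging each separated pair to the region that first separates it gives

$$\sum_QK_r(Q,U\setminus Q)\le\frac12\sum_Qg(|Q|). \tag{3}$$

The following procedure uses this at increasing scales.

FIND-REGIONS

1. $U\leftarrow T$
2. **for** each distance $r$ between rows, in increasing order from 0
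3. &emsp;**repeat**
4. &emsp;&emsp;tentatively partition $U$ by growing regions at scale $r$ from single rows
5. &emsp;&emsp;**if** some region $Q$ has $K(Q,U\setminus Q)\le g(|Q|)$
6. &emsp;&emsp;&emsp;output one such $Q$, centered at its seed, and remove it from $U$
7. &emsp;**until** no region is output

Let $P_1,\dots,P_n$ be the regions in order of output, and put $b_{jk}=K(P_j,P_k)$.

**Proposition 6.** *The regions form a partition of $T$ with loss at most $h(2/\delta)^{1/p}\Lambda$, and*

$$\sum_{k>j}b_{jk}\le g(|P_j|)\quad\text{for every }j. \tag{4}$$

*Proof.* Inequality (4) is the test on Line 5. Let $\tau(r)$ be the total weight in $K$ of the pairs at distance greater than $r$. When scale $r$ ends, every tentative region fails the test. By (3),

$$\sum_Qg(|Q|)\le\frac12\sum_Qg(|Q|)+\tau(r),$$

and so $\delta|U|\le2\tau(r)$. In particular, $U$ is empty at the end.

Let $r(u)$ be the scale at which $u$ is output. We have shown that at most $2\tau(r)/\delta$ rows have $r(u)>r$. This holds for every real $r\ge0$, since both sides are constant between consecutive distances. Integrating against $pr^{p-1}\,dr$ gives $\sum_ur(u)^p\le2\Lambda^p/\delta$. For $p=\infty$ we get $r(u)\le\Lambda$ directly. Finally, $u$ is within $h\,r(u)$ of its center. □

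### 3.2 Anchor Search

Inequality (4) does not control the boundary between a region and the earlier ones. We now route this excess to parts that can absorb it.

**Definition 7** (Anchored Partition)**.** A partition is *anchored* if its parts are divided into *anchors* $A$ and *dependents* $P$, with a flow $f(P,A)\ge0$ that has the following properties, where $w(P)=\sum_Af(P,A)$:

(a) every anchor has $\partial A\le3g(|A|)$ and $\sum_Pf(P,A)\le33g(|A|)$;

(b) every dependent has $\delta|P|\le w(P)$ and $\partial P\le2w(P)$.

**Proposition 8.** *For finite $p$, one can find an anchored partition whose loss and $\|f\|_\rho$ are both $O(p\,h\,\delta^{-1/p}\Lambda)$.*

*Proof.* Use the regions $P_k$, and let $w_k=\sum_{j<k}b_{jk}$. Make $P_k$ an anchor if $w_k\le2g(|P_k|)$, and a dependent otherwise.

Place mass $w_k$ at each dependent $P_k$. In each round, every dependent $P_k$ passes the fraction $b_{jk}/w_k$ of its current mass to each $P_j$ with $j<k$, while anchors keep what they receive. Since indices decrease, all mass is at anchors after $n$ rounds. Let $f(P_k,A)$ be the mass that starts at $P_k$ and ends at $A$. Then $w(P_k)=w_k$, and (4) gives property (b) and the boundary bound in (a).

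We claim that after $s$ rounds a dependent $P_k$ holds at most $2^{-s}w_k$. If so, the next round carries at most $2^{-s}b_{jk}$ from $P_k$ to $P_j$. By (4), $P_j$ receives at most $2^{-s}g(|P_j|)$. If $P_j$ is a dependent, this is less than $2^{-s-1}w_j$, which proves the claim by induction. If $P_j$ is an anchor, it receives at most $2g(|P_j|)$ over all rounds.

By Minkowski's inequality over the rounds,

$$\|f\|_\rho\le\sum_{s\ge0}2^{-s/p}\|b\|_\rho\le2p\,\|b\|_\rho .$$

The result follows from (2) and Proposition 6. □

For $p=\infty$ this argument is not enough, because a little mass may travel for many rounds. We instead find new anchors by local search.

**Proposition 9.** *For $p=\infty$, one can find an anchored partition whose loss and $\|f\|_\rho$ are both at most $7h\Lambda$.*

*Proof.* Put $R=h\Lambda$, so that each $P_k$ has radius at most $R$ about its center. We maintain a family of disjoint anchors, initially empty, each with radius at most $2R$ and with $\partial A\le g(|A|)$. Call $A$ *near* $P_k$ if their centers are within $4R$.

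We seek a *supply plan*, in which every $P_k$ sends a total of $g(|P_k|)$ to anchors near it, and every anchor $A$ receives at most $16g(|A|)$. If there is none, the max-flow min-cut theorem gives a family $\mathcal U$ of regions with

$$16\sum_{A\text{ near a member of }\mathcal U}g(|A|)<G,\qquad\text{where }G=\sum_{P\in\mathcal U}g(|P|).$$

Delete the anchors in this sum. Set $U=T$, and visit the regions $P\in\mathcal U$ in order of nonincreasing size. If $|P\cap U|\ge|P|/2$, grow a region $Q$ in $U$ from the seed $P\cap U$ at scale $\Lambda$, give it the center of $P$, and remove it from $U$. Each such $Q$ has radius at most $2R$, so it is disjoint from the surviving anchors.

For every $P\in\mathcal U$, at least half of its rows end up in sets $Q$ of size at least $|P|/2$. Indeed, either $P$ supplied a seed, or most of it was taken by sets grown from regions at least as large. Crediting each row of $Q$ with $g(|Q|)/|Q|$, we obtain

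$$\sum_Qg(|Q|)\ge\sum_{P\in\mathcal U}g(|P|/2)\ge G/4 .$$

Here $K_\Lambda=K$. By (3), the sets with $\partial Q\le g(|Q|)$ thus carry at least half of the sum on the left. Add these sets as anchors. The total $\sum_Ag(|A|)$ has increased by at least $G/8-G/16\ge\delta/16$. It never exceeds $g(N)\le2\delta N^2$, so a supply plan exists after $O(N^2)$ iterations.

The dependents are the nonempty sets $P_k'=P_k\setminus\bigcup A$, with the centers of the $P_k$. Each $P'_k$ sends two kinds of flow.

- It sends $K(P_k',A)$ directly to each anchor $A$. An anchor receives at most $\partial A\le g(|A|)$ in this way, over distances at most $4R$.
- It sends $g(|P_k|)$ to the region $P_k$, and $b_{jk}$ to each $P_j$ with $j<k$. By (4), each $P_j$ collects at most $2g(|P_j|)$, which it forwards in the proportions of the supply plan. An anchor receives at most $32g(|A|)$ in this way, over distances at most $3R+4R$.

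This proves (a). For (b), we have $w(P_k')\ge g(|P_k|)\ge\delta|P_k'|$ and $w(P_k')\ge K(P_k',\bigcup A)+\partial P_k\ge\partial P_k'$. □

### 3.3 Merging Parts

A dependent may spread its flow over many anchors, but it can join only one group. The next lemma resolves this.

**Lemma 10.** *Let some parts of a partition be designated dependents and some others anchors, with a flow $f$ from the former to the latter. Suppose that $w(P)=\sum_Af(P,A)\ge\delta|P|$ for each dependent, and that each anchor has a capacity $\kappa(A)\ge\max\{\delta|A|,\sum_Pf(P,A)\}$. Then these parts can be merged into groups, in each of which*

$$\sum_Pw(P)\le8\sum_A\kappa(A),$$

*while the loss increases by at most $14\,\delta^{-1/p}\|f\|_\rho$.*

*Proof.* Let $D_P$ be the least distance within which $P$ sends at least half of its flow. Then $\sum_Pw(P)D_P^p\le2\|f\|_\rho^p$, or $D_P\le\|f\|_\rho$ when $p=\infty$. Retain exactly $w(P)/2$ of the flow of $P$, all within distance $D_P$. By shifting flow around cycles, make its support a forest without changing the total at any part. Root each tree.

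If $P$ sends at least $w(P)/4$ to its parent, attach $P$ to that anchor and give it the anchor's center. The dependents attached to an anchor $A$ have total weight at most $4\kappa(A)$.

Every other dependent $P$ sends more than $w(P)/4$ to its children. Choose an inclusion-minimal set of its children with total capacity at least $w(P)/4$. Merge $P$, these anchors, and the dependents attached to them, using the center of any one chosen anchor $A_0$. An anchor has at most one parent, so the groups are disjoint. An anchor that is not chosen forms a group with the dependents attached to it. Every group satisfies the required inequality.

In the first stage, each attached $P$ moves the center of at most $w(P)/\delta$ rows by at most $D_P$. In the second stage, the chosen anchors other than $A_0$ have total capacity below $w(P)/4$, by minimality. So $P$ moves the center of at most $3w(P)/\delta$ rows by at most $2D_P$. By Minkowski's inequality, the loss increases by at most $\big((2/\delta)^{1/p}+2(6/\delta)^{1/p}\big)\|f\|_\rho$. □

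Call a part *tiny* if it has fewer than $1/\delta$ rows. A tiny part cannot afford the additive error in Lemma 4, so it must be kept out of the rounding. We therefore also limit the boundary between tiny parts and the others.

**Proposition 11.** *One can find a partition in which every part has $\partial S\le531g(|S|)$, and every part that is not tiny has $K(S,Z)=O(\delta|S|)$, where $Z$ is the union of the tiny parts. Its loss is $O(h\Lambda)$ for $p=\infty$, and $O(p\,h\,\delta^{-3/p}\Lambda)$ for finite $p$.*

*Proof.* Apply Lemma 10 to the anchored partition of Proposition 8 or 9, with $\kappa(A)=33g(|A|)$. The boundary is subadditive and $g$ is superadditive, so each group satisfies

$$\partial S\le(3+2\cdot8\cdot33)\sum_{A\subseteq S}g(|A|)\le531g(|S|).$$

For the same reason, further merging preserves this bound.

Let $Z_0$ be the union of the parts that are now tiny. Each tiny part $A$ has $\partial A\le1062\,\delta|A|$. Apply Lemma 10 again, with the tiny parts as anchors and $\kappa(A)=1062\,\delta|A|$. The dependents are the other parts $P$ with $K(P,Z_0)>\delta|P|$, and $f(P,A)=K(P,A)$.

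Afterwards $Z\subseteq Z_0$. A group $S$ that is not tiny has

$$K(S,Z)\le\sum_{P\subseteq S}w(P)+\sum_{A\subseteq S}\partial A\le9\sum_{A\subseteq S}\kappa(A)=O(\delta|S|).$$

A part that was neither an anchor nor a dependent has $K(S,Z)\le\delta|S|$. The loss bound follows from Lemma 10, using (2) in the second application. □

### 3.4 Generating Equivalence Classes

We can now establish the first main result.

**Theorem 12.** *For any table with $d$ numerical sensitive attributes, any metric, any budgets $t$ and any $0<\eta\le1$, a deterministic polynomial-time method finds a $(t+\eta)$-close partition with loss at most $\alpha\cdot\mathrm{OPT}_p(t)$, where*

$$\alpha=\begin{cases}O(\eta^{-1}\log\log4d)&\text{if }p=\infty,\\ O(p\,\eta^{-1-3/p}\log\log4d)&\text{otherwise.}\end{cases}$$

*Proof.* Let $\mathcal P$ be the partition of Proposition 11. Output its tiny parts unchanged. By (1), they are $(t+O(\delta))$-close.

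Let $S_1,S_2,\dots$ be the other parts, and let $U=T\setminus Z$. Define vectors supported on $U$ by

$$y_j(u)=K(\{u\},S_j)+\mathbf 1[u\in S_j]\,K(\{u\},Z),$$

and give $y_j$ the center of $S_j$. These vectors sum to $\mathbf 1_U$, and

$$|y_j|=|S_j|,\qquad \|y_j-K\mathbf 1_{S_j}\|_1=2K(S_j,Z),\qquad\|y_j-\mathbf 1_{S_j}\|_1\le2\,\partial S_j .$$

Round them by Lemma 4 with $b_j=2\,\partial S_j$, and output the classes $E_j$.

Put $W=\delta|S_j|\ge1$, so that $b_j=O(W+W^2/\ell)$. If $W\le\ell$, then $b_j=O(W)$. Otherwise $\sqrt{\ell b_j}=O(W)$. In both cases,

$$\Delta_i(\mathbf 1_{E_j})\le t_i|S_j|+O(\delta|S_j|),\qquad |E_j|\ge(1-24\delta)|S_j| .$$

Thus every class is $(t+\eta)$-close when the constant $C$ is large enough.

Before rounding, the portion $K(u,v)$ of row $u$ is assigned to either $c(u)$ or $c(v)$. Its distance from that center is at most $\rho(u,c(u))+\rho(u,v)+\rho(v,c(v))$. By Lemma 4, the final loss is therefore at most $\Lambda+2\operatorname{loss}(\mathcal P)$. It remains to use $\Lambda\le2\,\mathrm{OPT}_p(t)$ and $h=O(\eta^{-1}\log\log4d)$. The running time is treated next. □

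### 3.5 Complexity of Our Method

Proposition 3 solves at most $N^2$ linear programs, each of size polynomial in $N$ and $\sum_im_i$. FIND-REGIONS forms $O(N^2)$ tentative partitions, and the anchor search solves $O(N^2)$ flow problems. Merging consists of canceling cycles, and the final rounding takes $O(N^3)$ steps. For fixed $p$, the method is thus polynomial in the input size, including $d$.

Lemma 4 was described over the reals. To implement it, approximate $\lambda_j$ and the exponentials by rationals, find a subspace on which $H_j-8I$ is nonpositive by symmetric Gaussian elimination, and truncate the live entries after each step while preserving their row sums. As there are polynomially many steps, polynomially many bits keep the accumulated error exponentially small. This affects only the constants.

### 3.6 Extension to Generalization and Suppression Costs

Suppose that each row of a class $E$ is charged an amount $\Gamma(E)$, where

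$$\operatorname{diam}E\le\Gamma(E)\le\sum_{u\in E}\rho(u,w)\quad\text{for all }w\in T. \tag{5}$$

The diameter satisfies (5). So does the total width of the generalized intervals, under the $\ell_1$ metric, and the number of suppressed columns, under the Hamming metric.

**Corollary 13.** *Under (5), one can find in polynomial time a $(t+\eta)$-close partition whose cost $\sum_E|E|\,\Gamma(E)$ is $O(\eta^{-6}\log2d\,\log\log4d)$ times the least cost of a $t$-close partition.*

*Proof.* By (5), that least cost is at least $\mathrm{OPT}_1(t)$. Apply Theorem 12 with $p=1$ and slack $\eta/2$. Let $k=\lceil C'\ell/\eta^2\rceil$ for a large constant $C'$.

Split each class $E$ with at least $2k$ rows into $\lfloor|E|/k\rfloor$ equal fractional classes with the same center, each of mass between $k$ and $2k$. Round them by Lemma 4 with $b_j=2k$. The error is $O(\sqrt{\ell k})$, so the resulting classes are $(t+\eta)$-close. The loss is unchanged, and no class has more than $2k+24$ rows. By (5), the cost is at most $2k+24$ times the loss. □

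## 4 Limits of Approximation

We encode a sparse system of linear equations as a table whose rows lie along wires of length about $1/\eta$. A class that reaches across $k$ wires meets $2^{O(k)}$ equations, and $2^{2^{O(k)}}$ attributes suffice to test all sign patterns on them. This is the source of the factor $\log\log d$. We will show that classes which pass these tests add up to a small integer vector that almost solves the system.

We use the standard existence of expanders. For every constant $C$ there is a constant $D$ such that, for every $M$, one can efficiently construct a multigraph on $M$ vertices with degrees at most $D$, in which at least $C|S|$ edges leave each set $S$ of at most $M/2$ vertices. We call $C$ its *expansion*.

### 4.1 Small Solutions of Integer Systems

Any three bits satisfy $\alpha+\beta+\omega=(\alpha\oplus\beta\oplus\omega)+2\operatorname{maj}(\alpha,\beta,\omega)$. Applied coordinatewise, this identity gives a test for integer affine functions. A different affinity test, over general groups, is due to Bogdanov and Prakriya [12].

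**Lemma 14.** *Let $\theta=1/50$. Suppose $f:\{0,1\}^q\to\{-B,\dots,B\}$ satisfies*

$$f(\alpha)+f(\beta)+f(\omega)=f(\alpha\oplus\beta\oplus\omega)+2f(\operatorname{maj}(\alpha,\beta,\omega)) \tag{6}$$

*for all but at most a fraction $\theta$ of the triples. Then, outside at most a fraction $\theta$ of the points, $f$ equals an integer affine function that depends on at most $4(2B+1)^2$ coordinates.*

*Proof.* Affine functions satisfy (6). For a random triple, each of the five points in (6) is uniform, and the first four are pairwise independent.

We show by induction on $j$ that $f$ is congruent modulo $2^j$ to an integer affine function $\lambda$, outside a fraction at most $\theta$ of *exceptional* points. The case $j=0$ is trivial.

Given $\lambda$ for $j$, let $F=(-1)^{(f-\lambda)/2^j}$ at nonexceptional points, and $F=1$ elsewhere. With probability at least $1-6\theta$, (6) holds and none of its points is exceptional. Hence the Fourier coefficients of $F$ satisfy

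$$\sum_S\widehat F(S)^4=\mathbb E\,[F(\alpha)F(\beta)F(\omega)F(\alpha\oplus\beta\oplus\omega)]\ge1-12\theta .$$

By Parseval's identity, some $|\widehat F(S)|$ is at least $1-12\theta$. So $F=(-1)^{\lambda'}$ outside a fraction $6\theta$ of the points, for some integer affine $\lambda'$. The set on which $f\not\equiv\lambda+2^j\lambda'\pmod{2^{j+1}}$ therefore has measure $\zeta\le7\theta<1/6$.

Equation (6) fails whenever exactly one of its first four points lies in this set and the fifth does not. Thus $\theta\ge4\zeta-12\zeta^2-\zeta\ge\zeta$, which completes the induction.

Now take $2^j>2B(q+1)$. In each direction, some edge of the cube has two nonexceptional ends, so each coefficient of $\lambda$ may be reduced modulo $2^j$ into $[-2B,2B]$. Change the constant term by a multiple of $2^j$ so that $\lambda=f$ at one point. Then $|f-\lambda|<2^j$ everywhere, and every congruence is an equality.

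If $\lambda$ depends on $s\ge1$ coordinates, the Littlewood–Offord–Erdős inequality [15] says that it takes each value with probability at most $1/\sqrt s$. Hence $1/2\le(2B+1)/\sqrt s$. □

In the next proposition, it is essential that $\gamma$ does not depend on $B$.

**Proposition 15.** *There are absolute constants $\gamma>0$ and $C_0$ such that the following holds for every constant $B$. Consider systems $Ax=b$ of $m$ equations, where $b\in\{0,1\}^m$ and every row and column of the integer matrix $A$ has $\ell_1$ norm between 1 and $C_0$. It is NP-hard to distinguish these two cases:*

*(YES) the system has a 0/1 solution;*

*(NO) every integer vector $x$ with $\|x\|_1\le Bm$ violates at least $\gamma m$ equations.*

*Proof.* An instance of Label Cover is a bipartite graph with a map $\pi:[q]\to[q]$ on each edge $(v,w)$. A labeling satisfies the edge if $\pi$ sends the label of $v$ to that of $w$. For every $\varepsilon>0$ there is a $q$ for which it is NP-hard to distinguish satisfiable instances from those in which at most a fraction $\varepsilon$ of the edges can be satisfied [3, 23].

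Introduce a variable $f_v(\alpha)$ for each vertex $v$ and each $\alpha\in\{0,1\}^q$. For each edge write four families of equations, repeated so that they have equal sizes. The first two are (6) for $f_v$ and for $f_w$. The other two are

$$f_w(\alpha)+f_w(\mathbf 1-\alpha)=1,$$

$$f_w(\alpha)+f_v(\beta)=f_v(\beta\oplus(\alpha\circ\pi))+2f_v(\beta\wedge(\alpha\circ\pi)).$$

Given a satisfying labeling, let $f_v(\alpha)$ be the coordinate of $\alpha$ at the label of $v$. This is a 0/1 solution.

Conversely, suppose integers of absolute value at most $B_0$ violate at most a fraction $\theta/8$ of the equations. On at least half of the edges, each family then fails on at most a fraction $\theta$. For each endpoint $v$ of such an edge, fix the affine function given by Lemma 14, and let $O_v$ be the set of coordinates with odd coefficients.

The affine function of $w$ satisfies some equation of the third family, so $O_w\neq\emptyset$. The affine functions satisfy the fourth family modulo 2 with probability at least $1-4\theta>1/2$. Therefore $\sum_{k\in O_w}\alpha_k+\sum_{j\in O_v}\alpha_{\pi(j)}$ is constant modulo 2, and so $O_w\subseteq\pi(O_v)$. Random labels from these sets satisfy, in expectation, at least a fraction $1/(8(2B_0+1)^2)$ of all edges. We choose $\varepsilon$ below this value.

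Next, give each occurrence of a variable its own copy, and join the copies by equalities along an expander of expansion 1. The number of equations grows by an absolute constant factor, and all row and column norms are now at most an absolute constant $C_0$. The number of copies that differ from their most common value is at most twice the number of violated equalities, and each copy occurs in one original equation. So there is an absolute $\gamma>0$ such that, in the negative case, every integer vector with entries bounded by $B_0$ violates at least $2\gamma m$ equations.

Finally, take $B_0=\lceil C_0B/\gamma\rceil$. If $\|x\|_1\le Bm$, then setting to zero the entries of absolute value above $B_0$ affects at most $\gamma m$ equations. □

### 4.2 Patterns

Fix a system from Proposition 15, and let $G$ be the incidence graph of its equations and variables. Let $Y$ be an arbitrarily oriented expander on $[M]$ with expansion $C_0$. The *layered system* $\tilde A\tilde x=\tilde b$ has variables $x_v(i)$ for $i\in[M]$, and two kinds of equations:

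- $\sum_vA_{cv}x_v(i)=b_c$, for each equation $c$ and each $i$. This equation is named $(c,i)$ and *lies over* $c$.
- $x_v(i)-x_v(j)=0$, for each variable $v$ and each edge $(i,j)$ of $Y$. This equation *lies over* $v$.

The incidence graph $\tilde G$ of the layered system has degrees at most an absolute constant $C_1\ge2$. Given $k\ge4$, put $s=C_1^{k+1}$ and choose $M=10s$. A ball of radius $k$ in $\tilde G$ contains at most $s$ equations. They lie over a ball $G_k(a)$ of radius $k$ about some vertex $a$ of $G$.

**Definition 16** (Dependencies and Patterns)**.** A *dependency* is a vector $f$ with entries in $\{0,\pm1\}$, indexed by the layered equations, such that $f^{\mathsf T}\tilde A=0$ and $\sum_if(c,i)=0$ for every $c$. A *pattern* is a pair $\varphi=(\varphi_1,\varphi_2)$ of $\pm1$ vectors such that $(\varphi_1+\varphi_2)/2$ is a dependency.

For each vertex $a$ of $G$, list the patterns that equal $(1,-1)$ at every equation not lying over $G_{k+2}(a)$. By repetition, give all lists a common length $2^{2^{O(k)}}$. Partition the vertices of $G$ greedily into $2^{O(k)}$ sets, within each of which all distances exceed $2k+4$. For each set and each list position, combine the patterns at that position in the lists of its vertices. The result is a pattern, because dependencies with disjoint supports add up to a dependency.

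We obtain a family $\Phi$ of $2^{2^{O(k)}}$ patterns, computable in polynomial time for fixed $k$. Every pattern in the list of $a$ agrees over $G_{k+2}(a)$ with a member of $\Phi$.

Let $y=(y_1,y_2)$ be a pair of integer vectors indexed by the layered equations. Call $y$ *local* if both vectors are supported in one ball of radius $k$ in $\tilde G$. Its *defect* is

$$D(y)=\max_{\varphi\in\Phi}|\langle\varphi_1,y_1\rangle+\langle\varphi_2,y_2\rangle| .$$

**Lemma 17.** *For every local $y$ there are integer vectors $z(1),\dots,z(M)$ such that*

$$\sum_i\|z(i)\|_1\le2\|y_1\|_1,\qquad\sum_{c,i}\big|y_1(c,i)-(Az(i))_c\big|\le2D(y).$$

*Proof.* Let $y$ lie over $G_k(a)$, and write $D=D(y)$. The patterns with $\varphi_2=-\varphi_1$ show that $\|y_1-y_2\|_1\le D$. Any dependency $f$ supported over $G_{k+2}(a)$ equals $(\varphi_1+\varphi_2)/2$ for a pattern in the list of $a$. Hence

$$\langle f,y_1\rangle=\tfrac12\big(\langle\varphi_1,y_1\rangle+\langle\varphi_2,y_2\rangle+\langle\varphi_2,y_1-y_2\rangle\big)\le D. \tag{7}$$

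Let $y^v$ be the part of $y_1$ lying over the variable $v$, viewed as a function on the edges of $Y$. Let $\nabla$ take differences along these edges. Choose $z_v\in\mathbb Z^M$ to minimize $\varepsilon_v=\|y^v-\nabla z_v\|_1$, and shift it so that 0 is a median of its entries. Then $z_v=0$ whenever $y^v=0$. Put $z(i)=(z_v(i))_v$.

By linear programming duality and the total unimodularity of $\nabla$, the number $\varepsilon_v$ is the largest inner product of $y^v$ with a $\{0,\pm1\}$ circulation on $Y$. These circulations together form a dependency, so (7) gives $\sum_v\varepsilon_v\le D$.

Applying expansion to the level sets of $z_v$ gives $\|z_v\|_1\le\|\nabla z_v\|_1\le2\|y^v\|_1$. This is the first assertion.

Let $S=\{i:z_v(i)>0\}$, and consider lowering $z_v$ by 1 on $S$. This reduces the error by 1 on each edge of the cut of $S$ where $y^v$ vanishes, and raises it by at most 1 on each other edge of that cut. By optimality and expansion, $C_0|S|\le2|\operatorname{supp}y^v|$. The same holds for the negative entries. So $z$ has at most $4s/C_0$ nonzero entries in all, and the residual

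$$r(c,i)=y_1(c,i)-(Az(i))_c$$

has at most $5s=M/2$ nonzero entries. They lie over $G_{k+1}(a)$.

Put $f(c,i)=\operatorname{sign}r(c,i)$ on the support of $r$. For each $c$ that meets this support, there are enough other indices $i$ to arrange $\sum_if(c,i)=0$ with entries in $\{0,\pm1\}$. For all other $c$, put $f(c,\cdot)=0$.

For each $v$, the numbers $\sum_cA_{cv}f(c,i)$, $i\in[M]$, sum to zero and have absolute value at most $C_0$. By expansion and the max-flow min-cut theorem, they can be canceled by a $\{0,\pm1\}$ flow on $Y$. We take the zero flow when they all vanish. This extends $f$ to a dependency supported over $G_{k+2}(a)$. By (7),

$$D\ge\langle f,y_1\rangle=\langle f,y_1-\tilde Az\rangle\ge\|r\|_1-\sum_v\varepsilon_v\ge\|r\|_1-D.\qquad\square$$

**Proposition 18.** *In the NO case, suppose $\tilde b=o+\sum_Jy^J_1$, where the pairs $y^J$ are local and $\sum_J\|y_1^J\|_1\le BMm/4$. Then*

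$$\|o\|_1+2\sum_JD(y^J)>\gamma Mm/4 .$$

*Proof.* Suppose not. Add up the vectors given by Lemma 17 to obtain $x(1),\dots,x(M)$. Then $\sum_i\|x(i)\|_1\le BMm/2$ and $\sum_i\|b-Ax(i)\|_1\le\gamma Mm/4$. At most half of the $x(i)$ have norm above $Bm$, and at most a quarter violate $\gamma m$ or more equations. Any remaining one contradicts the NO case. □

### 4.3 Many Sensitive Attributes

Let $L$ be a positive even integer. For each equation $e$ and variable $\nu$ of the layered system, and each $j\in\{1,2\}$, join $\nu$ to $e$ by $|\tilde A_{e\nu}|$ paths, called *wires*. Each wire has $L$ interior vertices, and each of these holds one row with *label* $(e,j)$.

The rows of a wire carry alternating signs, starting with the sign of $\tilde A_{e\nu}$ next to $\nu$. If $\tilde b_e=1$, we also place at $e$ two positive rows, labeled $(e,1)$ and $(e,2)$. Let $\rho$ be the shortest-path distance, with a sufficiently large value between different components. The table has $N\le C_2LMm$ rows, for an absolute constant $C_2$. We use Proposition 15 with $B=4C_2L$, so that $N\le BMm/4$.

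Each $\varphi\in\Phi$ defines a binary sensitive attribute. Its value on a row with label $(e,j)$ and sign $\sigma$ is $\sigma\varphi_j(e)$.

For a set $E$ of rows, let $y^E_j(e)$ be the sum of the signs of its rows labeled $(e,j)$. The whole table has $y^T=(\tilde b,\tilde b)$, and every dependency is orthogonal to $\tilde b$. So each attribute takes its two values equally often in the table, and

$$E\text{ is }(\eta,\dots,\eta)\text{-close}\iff D(y^E)\le2\eta|E| . \tag{8}$$

**Theorem 19.** *There are absolute constants $c,\eta_0>0$ and $d_0$ with the following property. Fix $p$, $d\ge d_0$ and $0<\eta\le\eta_0$, and let $t=(0,\dots,0)$. Unless P = NP, no polynomial-time method always finds a $(t+\eta)$-close partition with loss at most*

$$c\,\eta^{-1+1/p}\log\log4d\cdot\mathrm{OPT}_p(t),$$

*even when all $d$ attributes are binary.*

*Proof.* Choose $k\ge4$ of order $\log\log4d$ with $|\Phi|\le d$, and repeat attributes to obtain exactly $d$. Let $L$ be the largest even integer not exceeding $\gamma/(32C_2\eta)$.

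In the YES case, copy the 0/1 solution into every layer. For each variable $\nu$ of value 1, let the first rows of its wires form a class. Both components of $y^E$ for this class equal column $\nu$ of $\tilde A$, so its defect is zero. Send the last row of each such wire to a class at its equation $e$, which also contains the rows placed at $e$. That class has $y^E=0$, because the equation holds. Pair the remaining rows of every wire consecutively. All classes are $t$-close and have diameter at most 2. Therefore

$$\mathrm{OPT}_p(t)\le2(C_2LMm)^{1/p}.$$

In the NO case, take any $(t+\eta)$-close partition. Call a row *stray* if it is farther than $(k-2)L$ from its center, and let $n_0$ be the number of stray rows. Every row is within $L$ of the equation in its label. So deleting the stray rows from a class $E$ leaves a set $E'$ for which $y^{E'}$ is local.

By (8), $\sum_ED(y^{E'})\le2\eta N+n_0$. Also, $\tilde b=o+\sum_Ey_1^{E'}$ with $\|o\|_1\le n_0$. Proposition 18 gives

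$$3n_0+4\eta N>\gamma Mm/4 .$$

Since $4\eta N\le\gamma Mm/8$, we have $n_0>\gamma Mm/24$. The loss thus exceeds $(k-2)L(\gamma Mm/24)^{1/p}$. The ratio between the two cases is $\Omega(kL^{1-1/p})$, so a method with a smaller ratio would distinguish them. □

The choice of zero budgets is not essential. Raising the budgets only lowers the optimum, so the theorem applied with slack $2\eta$ covers all budgets $t_i\le\eta$, up to a change of constants.

### 4.4 Any Number of Sensitive Attributes

For $p=\infty$, we remove the restriction on $d$ by simulating a constant number of binary attributes with one numerical attribute.

**Theorem 20.** *There are absolute constants $c,\eta_0>0$ such that, for every $d\ge1$ and $0<\eta\le\eta_0$, there are budgets $t$ with the following property. Unless P = NP, no polynomial-time method always finds a $(t+\eta)$-close partition with loss at most $c\,\eta^{-1}\log\log4d\cdot\mathrm{OPT}_\infty(t)$.*

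*Proof.* By Theorem 19, and since attributes may be repeated, it suffices to prove the bound $\Omega(1/\eta)$ for $d=1$. Start from the table of Section 4.3 with $k=4$, so that $|\Phi|$ can be taken to be an absolute constant.

*The new table.* Introduce the $q=2|\Phi|$ *colors* $(\varphi,\pm1)$, numbered $0,\dots,q-1$. Replace each row by a *bundle* of $q/2$ rows at the same place. The bundle has one row for each $\varphi$, whose color records $\varphi$ and the value of that attribute. Along a wire, the positive bundles have some set $S$ of colors, and the negative bundles have its complement.

For this wire, let $w_0=0$, and let $w_1,\dots,w_n$ be all differences of two unit vectors in $\mathbb R^q$ whose colors are both in $S$ or both outside it. Take $L=(n+1)L'$ with $L'$ a multiple of 4, and divide the wire into segments $0,\dots,n$ of length $L'$, starting at the variable. A row of color $x$ in segment $j$ gets *height* $1+w_j(x)$. Rows not on a wire get height 1. Every bundle has average height 1.

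The sensitive value of a row of color $x$ is $6x+1$ plus its height, in the domain $\{1,\dots,6q+1\}$. At one distant point, add rows of height 0, equally many of each color, until all other rows make up at most a fraction $\eta$ of the table. The distribution $\mu$ of the added rows is then within earth mover's distance $\eta$ of that of the table. Put $t=1/(6q)+\eta$.

For a set $E$ containing no added rows, let $H(E)$ be its total height minus $|E|$. Let $I(E)$ be the $\ell_1$ distance between its vector of color counts and $(|E|/q)\mathbf 1$. Whenever $|\psi|\le1$, the function "height plus $\psi(\text{color})$" is 1-Lipschitz in the sensitive value. Testing against these functions shows that the earth mover's distance from $E$ to $\mu$ is at least

$$\frac{|E|+H(E)+I(E)}{6q|E|}. \tag{9}$$

Equality holds if $I(E)=0$, since every row can then be moved to height 0 within its color.

*The YES case.* The classes from the proof of Theorem 19 have $H=I=0$, so they are $t$-close. The added rows form one more $t$-close class. Thus $\mathrm{OPT}_\infty(t)\le2$.

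*The NO case.* Suppose some $(t+\eta)$-close partition has loss below $L'/4$. No class mixes added rows with others, so we ignore the added rows. Every remaining class has $O(L)$ rows, and (9) gives $H(E)+I(E)\le18q\eta|E|$. Choose $L$ of order $1/\eta$ so that the right side is below $1/q$. The left side is a multiple of $1/q$, hence nonpositive. But the values $H(E)$ sum to zero and $I(E)\ge0$. So $H(E)=I(E)=0$ for every class.

Fix a wire from $\nu$ to $e$. The center of each of its rows is on the wire or within $L'/4$ of one of its ends. Let $R_j$ consist of the rows of the wire whose centers are on the $\nu$ side of the midpoint of segment $j$, including centers off the wire near $\nu$. Let $\chi_j$ be the vector of color counts of $R_j$.

The rows positioned before that midpoint have uniform colors and $H=0$, and $R_j$ differs from them only within segment $j$. As $\langle w_j,\mathbf 1\rangle=0$, it follows that $H(R_j)=\langle w_j,\chi_j\rangle$. Moreover, $R_j\setminus R_0$ is a union of classes. Hence $\chi_j-\chi_0$ is a multiple of $\mathbf 1$, and $H(R_j)=H(R_0)=0$. So $\chi_0$ is orthogonal to every $w_j$. This means that $\chi_0$ equals $z\mathbf 1_S$ plus a multiple of $\mathbf 1$, for an integer $z$ with $|z|\le L/2$.

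Now define a local pair $y^J$ for each vertex $J$ of $\tilde G$. A wire from $\nu$ with label $(e,j)$ contributes its number $z$ to $y^\nu_j(e)$, and $-z$ to $y^e_j(e)$. In addition, $\tilde b_e$ is added to $y_1^e(e)$ and $y^e_2(e)$. Then $\sum_Jy_1^J=\tilde b$ and $\sum_J\|y^J_1\|_1\le C_2LMm=BMm/4$.

The sets $R_0$ of the wires at $\nu$ together form a union of classes. So do the remainders of the wires at $e$, together with the rows placed at $e$. In each such union, the colors $(\varphi,1)$ and $(\varphi,-1)$ occur equally often. This says exactly that $D(y^J)=0$ for every $J$, contradicting Proposition 18.

The ratio between the two cases is therefore at least $L'/8=\Omega(1/\eta)$. □

Letting $\eta$ tend to zero shows that the slack is needed. Unless P = NP, the largest class radius has no polynomial-time constant-factor approximation without slack, even for one numerical attribute.

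## 5 Conclusions

We studied how well information loss can be approximated for t-closeness over $d$ numerical sensitive attributes, with slack $\eta$ and an arbitrary metric on the quasi identifiers. Assuming P ≠ NP and small $\eta$, the best polynomial-time ratio for the largest class radius is $\Theta(\eta^{-1}\log\log4d)$. For each fixed finite $p$ and fixed small $\eta$, it is $\Theta(\log\log4d)$. More sensitive attributes may raise the optimal loss considerably, but the factor that an efficient method must lose against that optimum grows very slowly.

Several questions remain. For finite $p$, our bounds differ in the power of $\eta$, and the ratio in Corollary 13 may be improvable in both parameters. Our lower bounds use general metrics, so quasi identifiers in a low-dimensional Euclidean space may allow better ratios. Finally, we have neither optimized the constants nor evaluated the method experimentally.

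## References

[1] G. Aggarwal, T. Feder, K. Kenthapadi, S. Khuller, R. Panigrahy, D. Thomas, and A. Zhu. Achieving anonymity via clustering. In *Proceedings of PODS*, 2006.

[2] S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences*, 54(2), 1997.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3), 1998.

[4] B. Awerbuch. Complexity of network synchronization. *Journal of the ACM*, 32(4), 1985.

[5] R. Bagai, E. Weber, and V. Thammanna Gowda. Data sanitization for t-closeness over multiple numerical sensitive attributes. *Transactions on Data Privacy*, 16(3):191–210, 2023.

[6] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3(1), 1981.

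[7] M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi, and M. Sudan. Linearity testing in characteristic two. *IEEE Transactions on Information Theory*, 42(6), 1996.

[8] S. K. Bera, D. Chakrabarty, N. J. Flores, and M. Negahbani. Fair algorithms for clustering. In *Proceedings of NeurIPS*, 2019.

[9] I. O. Bercea, M. Groß, S. Khuller, A. Kumar, C. Rösner, D. R. Schmidt, and M. Schmidt. On the cost of essentially fair clusterings. In *Proceedings of APPROX/RANDOM*, 2019.

[10] I. Bezáková and V. Dani. Allocating indivisible goods. *ACM SIGecom Exchanges*, 5(3), 2005.

[11] M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences*, 47(3), 1993.

[12] A. Bogdanov and G. Prakriya. Direct sum and partitionability testing over general groups. In *Proceedings of ICALP*, 2021.

[13] J. Cao, P. Karras, P. Kalnis, and K.-L. Tan. SABRE: A sensitive attribute bucketization and redistribution framework for t-closeness. *The VLDB Journal*, 20(1), 2011.

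[14] T. Downarowicz, D. Huczek, and G. Zhang. Tilings of amenable groups. *Journal für die reine und angewandte Mathematik*, 747, 2019.

[15] P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51, 1945.

[16] S. Esmaeili, B. Brubach, A. Srinivasan, and J. P. Dickerson. Fair clustering under a bounded cost. In *Proceedings of NeurIPS*, 2021.

[17] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46(6), 1999.

[18] J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 46, 1990.

[19] A. Levy, H. Ramadas, and T. Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. In *Proceedings of IPCO*, 2017.

[20] N. Li, T. Li, and S. Venkatasubramanian. t-closeness: Privacy beyond k-anonymity and l-diversity. In *Proceedings of ICDE*, 2007.

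[21] H. Liang and H. Yuan. On the complexity of t-closeness anonymization and related problems. In *Proceedings of DASFAA*, 2013.

[22] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43(3), 1991.

[23] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3), 1998.

[24] D. Rebollo-Monedero, J. Forné, and J. Domingo-Ferrer. From t-closeness-like privacy to postrandomization via information theory. *IEEE Transactions on Knowledge and Data Engineering*, 22(11), 2010.

[25] J. Soria-Comas, J. Domingo-Ferrer, D. Sánchez, and S. Martínez. t-closeness through microaggregation: Strict privacy with enhanced utility preservation. *IEEE Transactions on Knowledge and Data Engineering*, 27(11), 2015.

[26] R. Wang, Y. Zhu, T.-S. Chen, and C.-C. Chang. Privacy-preserving algorithms for multiple sensitive attributes satisfying t-closeness. *Journal of Computer Science and Technology*, 33(6), 2018.

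[27] X. Xiao, K. Yi, and Y. Tao. The hardness and approximation algorithms for l-diversity. In *Proceedings of EDBT*, 2010.
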